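# Compressed sensing under phase-only speckle: one measurement separates exact recovery from the full speckle error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery of a structured signal from undersampled coherent measurements is studied when the speckle randomizes the phase of each pixel but not its magnitude. Such speckle is harmless at full sampling. This paper asks how many measurements can be dropped before it becomes noise, and how fast the error then grows. For piecewise constant signals with $n$ pixels and $k$ pieces, observed through $m$ complex Gaussian measurements, the minimax mean squared error is shown to be zero if $2m>n+k$. If $2m\le n+k$, it is $\min\{1,nk/m^2\}$ up to a logarithmic factor, which is the rate known for Gaussian speckle. The whole cost of speckle is therefore incurred through the loss of a single measurement. The jump is traced to the inequality $e<\pi$. It is also shown that Fourier apertures have the same threshold for exact recovery, that recovery from Gaussian measurements above the threshold is stable for general compression codes, and that a convex program removes the speckle exactly from slightly more than $3n/4$ measurements.

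## I. Introduction

### A. Problem statement

Zhou, Jalali and Maleki [1] began the theory of undersampled coherent imaging with the model
$$y=AXw+z,\qquad X=\operatorname{diag}(x). \tag{1}$$
Here $x$ is a structured signal with $n$ positive entries, $A$ is a known $m\times n$ matrix, $w$ is the speckle and $z$ is additive noise. They attribute speckle to the random phases that a rough surface gives to reflected rays. They take $w$ to be Gaussian, and note that multiplicative noise rules out exact recovery even when $z=0$. They also single out $n/4<m<n$ as a range that needs to be better understood.

A complex Gaussian $w_j$ has both a random phase and a random magnitude. The magnitude comes from interference among many scatterers inside one pixel [2]. If each pixel holds a single scatterer, only the phase is random:
$$w_j=e^{\mathrm i\phi_j},\qquad \phi_1,\dots,\phi_n\ \text{i.i.d. uniform on }[0,2\pi). \tag{2}$$
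We call (2) *phase-only speckle*, and study (1) with $A\in\mathbb C^{m\times n}$. If $A$ is invertible and $z=0$, then $x=|A^{-1}y|$. Any error is thus created by undersampling. This raises three questions:

1. For which $m$ does exact recovery remain possible?
2. Once it is lost, does the error grow gradually from zero, and does it stay below the error under Gaussian speckle?
3. When exact recovery is possible, can it be done stably and efficiently?

The first answer is $2m>n+k$, where $k$ is the number of parameters of the signal. Our main result is that the answer to the second question is no. At the first value of $m$ that fails this condition, the error already has the order that it has under Gaussian speckle, up to a logarithm.

### B. Related work

The bound of [1] was improved and extended to several looks in [3], [4]. Xing, Jana and Maleki [5] showed that, for one look and $m\le n$, the minimax error over classes of effective dimension $k$ is of order $nk\log n/m^2$ under mild conditions. Chen et al. [6] attained this rate by preconditioned gradient descent when $m/n$ is small. These results assume real Gaussian speckle, for which the likelihood is explicit. Under (2) the likelihood is an integral over an $n$-dimensional torus, and for $2m>n$ the law of $y$ given $(A,x)$ is singular.

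Signals with structured magnitude and random phase are a standard model in radar imaging [7], [8]. We know of no sharp threshold or minimax bound for them. That exact recovery is governed by a dimension count is familiar from analog compression [9], [10], and Theorem 1 is a result of that kind for explicit matrices. Theorem 3 adapts the covering argument of Jalali and Maleki [11].

If $x$ is known, finding $w$ is a phase retrieval problem on a translate of $\ker A$, with oversampling ratio $n/(n-m)$. The values $m=n/2$ and $m=3n/4$ correspond to the ratios $2$ and $4$, which appear in phase retrieval with Haar matrices [12], [13] and in PhaseMax [14]. In our problem the magnitudes are themselves the unknown. Jumps of the Bayes error are also known in random linear estimation with i.i.d. priors [15]. Those asymptotic formulas resolve neither an error of order $k/n=o(1)$ nor the effect of one measurement.

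Our lower bounds borrow three ideas: a change of measure in the style of the planting trick [16], the use of integration by parts to represent a score [17], and the van Trees argument [18].

### C. Notations and definitions

The unit circle is $\mathbb T$, and $\odot$ is the entrywise product. For a vector $v$, both $|v|$ and $v^2$ are taken entrywise. The columns of $A$ are $a_1,\dots,a_n$, and $u=x\odot w$ is called the field. A *Gaussian matrix* has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(x,w)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The positive constants $c,c_0,C$ depend at most on the bounds $x_{\min},x_{\max}$ introduced below.

### D. Paper organization

Section II explains the phenomenon on constant signals, and Section III defines the signal classes. Section IV locates the threshold for exact recovery. Section V states the main result and a stability bound. Section VI gives the convex program. Section VII contains the proofs, and Section VIII lists what remains open.

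## II. An illustrative example

Let $x=a\mathbf 1$, as in the opening example of [1], and let $z=0$. There are $n+1$ real unknowns and $2m$ real equations, so exact recovery should survive until $2m$ drops to $n$. One might expect the error then to grow in proportion to $n-2m$, the number of undetermined phases. The following heuristic suggests otherwise.

Take $a=1$, $2m=n$ and $A$ Gaussian. The density of $y$ is a sum over all phase vectors that solve $Aw=y$, and each contributes $(2\pi)^{-n}$ divided by a Jacobian determinant. At the true phases the Jacobian is an $n\times n$ matrix with $\mathcal N(0,1/2)$ entries, so its determinant is about $(n/2e)^{n/2}$.

On the other hand, $y$ lies in an ellipsoid of volume about $2^n(\pi n/2)^{n/2}$, so its density is typically at least the reciprocal of this number. The posterior probability of the true phases is therefore at most about
$$(2\pi)^{-n}\,(2e/n)^{n/2}\cdot 2^n(\pi n/2)^{n/2}=(e/\pi)^{n/2}.$$
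When the equations just suffice to isolate the true phases, those phases are already hidden among exponentially many other solutions. Lemma 5 makes this rigorous. Lemma 6 shows that the uncertainty passes from the phases to the signal.

## III. Structured signals

Fix $0<x_{\min}<x_{\max}$. Let $\mathcal Q_k$ be the set of piecewise constant signals in $[x_{\min},x_{\max}]^n$ with at most $k$ pieces. This is the class on which the algorithms of [1] are tested.

Let $\mathcal P$ be a partition of $\{1,\dots,n\}$ into intervals $I_1,\dots,I_k$, numbered so that their lengths satisfy $n_1\ge\dots\ge n_k$. Let $\mathcal L$ be the space of real vectors that are constant on each interval, and put $\mathcal Q_{\mathcal P}=\mathcal L\cap[x_{\min},x_{\max}]^n$. For a Gaussian matrix $A$, $z=0$ and speckle (2), define
$$R_m(\mathcal Q)=\inf_{\hat x}\ \sup_{x\in\mathcal Q}\ \frac1n\,\mathrm E\|\hat x(A,y)-x\|^2 .$$
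This is nonincreasing in $m$.

General structure is described, as in [1], by a compression code. A code of rate $r$ and distortion $\delta$ for a class $\mathcal Q\subset[0,\infty)^n$ has a codebook $\mathcal C\subset[0,\infty)^n$ with $|\mathcal C|\le2^{nr}$. Every $x\in\mathcal Q$ lies within distance $\sqrt{n\delta}$ of $\mathcal C$.

## IV. Characterizing the threshold for exact recovery

**Theorem 1.** *Let $1\le m,k\le n$ and $z=0$. Assume that every $m$ columns of $A$ are linearly independent.*

*(a) If $2m>n+k$, then for every $x\in\mathcal Q_k$, almost surely, $u$ is the only vector $v$ with $Av=y$ and $|v|\in\mathcal Q_k$.*

*(b) If $2m<n+k$, then no estimator returns $x$ almost surely for every $x\in\mathcal Q_k$.*

The hypothesis holds almost surely for a Gaussian matrix. By the Vandermonde determinant, it also holds for any $m$ consecutive rows of the discrete Fourier matrix. In case (a) the speckle is recovered along with the signal.

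Part (b) says nothing about the size of the error. That is the subject of the next section.

## V. Compressed sensing under phase-only speckle

### A. Main theoretical result

**Theorem 2.** *There are constants $c_0,c,C>0$ such that the following holds whenever $2\le k\le c_0n$.*

*(a) If $2m>n+k$, then $R_m(\mathcal Q_k)=0$. If $2m\le n+k$, then*
$$c\min\Big\{1,\frac{nk}{m^2}\Big\}\le R_m(\mathcal Q_k)\le C\min\Big\{1,\frac{nk\log n}{m^2}\Big\}.$$

*(b) For every partition $\mathcal P$ into $k$ intervals with $n_1\le c_0n$, and every $m$ with $2m<n+k-n_1$,*
$$\frac cn\sum_{l=1}^k\min\Big\{n_l,\frac{n^2}{m^2}\Big\}\le R_m(\mathcal Q_{\mathcal P})\le\frac Cn\sum_{l=1}^k\min\Big\{n_l,\frac{n^2}{m^2}\Big\}.$$

**Remark 1.** The constant $c$ does not degenerate at the threshold. At $m=\lfloor(n+k)/2\rfloor$ the error is at least a constant times $k/n$, the error of estimating $k$ levels in additive noise of unit variance. With one more measurement it is zero.

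**Remark 2.** The last measurement before the threshold is handled using pieces of length one, but part (b) shows that the jump does not depend on short pieces. For $k\ge 1/c_0$ equal pieces, the error is of exact order $\min\{1,nk/m^2\}$ when $2m<n+k-n/k$, and zero when $2m>n+k$.

### B. Recovery with a compression code

Above the threshold it is natural to estimate the speckle together with the signal:
$$(\hat x,\hat w)\in\operatorname*{argmin}_{x'\in\mathcal C,\ w'\in\mathbb T^n}\|y-A(x'\odot w')\|. \tag{3}$$

**Theorem 3.** *Let $n/2<m\le n$, let $A$ be Gaussian, and let $\mathcal C$ have rate $r$ and distortion $\delta>0$ for $\mathcal Q$. Fix $x\in\mathcal Q$ and $w\in\mathbb T^n$, and suppose that $\|z\|^2\le m\sigma_z^2$. With probability at least $1-4e^{-m}$,*
$$\frac1n\|\hat x-x\|^2\le 2\big(600^{2m}\,2^{nr}\big)^{\frac{2}{2m-n}}\Big(\delta+\frac{\sigma_z^2}{n}\Big).$$

**Remark 3.** If $2m\ge(1+\epsilon)n$ and $r\le1$, the bound is $C_\epsilon(\delta+\sigma_z^2/n)$. The term $\sqrt{nr/m}$ of [1] is absent, and so is any dependence on $x_{\max}/x_{\min}$. If the magnitudes $|w_j|$ deviate from one by $\eta$ in root mean square, the theorem applies to $x\odot|w|$, and the error grows by $O_\epsilon(x_{\max}^2\eta^2)$.

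**Remark 4.** For $\mathcal Q_k$ and $\delta\le 1$ one can take $2^{nr}\le(Cn/\sqrt\delta)^k$. With $z=0$ the bound is then proportional to $\delta^{1-k/(2m-n)}$. It vanishes as $\delta\to0$ exactly when $2m>n+k$.

## VI. Recovery algorithm

Problem (3) is not convex. With somewhat more measurements, a second-order cone program suffices for $\mathcal Q_k$. Put $B=\lceil(n/k)^{1/3}\rceil$ and split $\{1,\dots,n\}$ into consecutive blocks $J$ with $B\le|J|\le2B$. The blocks are chosen without knowledge of the jumps. Define
$$f(t)=\sum_J|J|\max_{j\in J}t_j,\qquad \hat u\in\operatorname*{argmin}_{v\in\mathbb C^n:\ Av=y}f(|v|). \tag{4}$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $A$ be Gaussian and $\frac34n+Cn^{2/3}k^{1/3}\le m\le n$. For each $x\in\mathcal Q_k$ and $w\in\mathbb T^n$, with probability at least $1-4e^{-n^{1/3}}$, the unique solution of (4) is $x\odot w$.*

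## VII. Proofs

### A. Preliminaries

We first record three known results.

**Lemma 1** ([19, Props. 10.1, 10.3, A.3]). *Let $\Gamma$ be a $p\times q$ matrix with i.i.d. $\mathcal N(0,1)$ entries, $p\le q$, and let $t>0$. Then $\mathrm P(\|\Gamma\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$. If $p\ge2$ and $d=q-p+1$, then $\mathrm P(\sigma_{\min}(\Gamma)\le1/t)\le(e\sqrt q/(dt))^d$.*

**Lemma 2** ([20]). *A nonzero real polynomial $P$ of degree at most $D$ in independent nondegenerate Gaussian variables satisfies $\mathrm P\big(|P|\le\epsilon(\mathrm EP^2)^{1/2}\big)\le CD\epsilon^{1/D}$ for all $\epsilon>0$, with $C$ absolute.*

**Lemma 3** ([21, Thm. I]). *Let $\mathcal D\subset\mathbb R^n$ be a closed convex cone with polar $\mathcal D^\circ$, let $g\sim\mathcal N(0,I_n)$, and let $\eta\in(0,1)$. If*
$$\mathrm E\operatorname{dist}^2(g,\mathcal D^\circ)+d\le n-\sqrt{8n\log(4/\eta)},$$
*then a uniformly random $d$-dimensional subspace meets $\mathcal D$ only at $0$ with probability at least $1-\eta$.*

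The next lemma bounds the Fisher information about the intensity $s=x^2$ without a formula for the likelihood. We write $\mathrm E_s$ for expectation over $A$ and $w$, with $z=0$, and $\partial_h$ for the derivative in $s$ along $h\in\mathbb R^n$.

**Lemma 4.** *Let $A$ be Gaussian, $n\ge500$, $m\le n/20$ and $s\in[1,2]^n$. If $f(A,y)$ is a constant plus a smooth function of compact support, then*
$$|\partial_h\mathrm E_sf|^2\le C\,\mathrm E_s[f^2]\ \frac{m^2\|h\|^2+m(\sum_jh_j)^2}{n^2}.$$

*Proof.* Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and put $b_j=u_ja_j$ and $c_j=\mathrm ib_j$. Then $y=\sum_jb_j$, $\partial_{\phi_j}b_j=c_j$ and $\partial_{\phi_j}c_j=-b_j$. With gradients taken in $y$,
$$\partial_{s_j}\mathrm Ef=\frac{\mathrm E\langle\nabla f,b_j\rangle}{2s_j},\qquad 0=\mathrm E\,\partial_{\phi_j}^2f=\mathrm E\big[c_j^T\nabla^2f\,c_j-\langle\nabla f,b_j\rangle\big].$$
Suppose first that $h$ is supported on a set $S$ of size $\lfloor n/2\rfloor$. Then
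$$\partial_h\mathrm Ef=\tfrac12\mathrm E\operatorname{Tr}(H\nabla^2f),\qquad H=\sum_{j\in S}\frac{h_j}{s_j}c_jc_j^T .$$
The vectors $c_j/x_j$ are i.i.d. $\mathcal N(0,I_{2m}/2)$, so
$$\mathrm E\|H\|_{\rm HS}^2\le m(m+1)\|h\|^2+\frac m2\Big(\sum_jh_j\Big)^2. \tag{5}$$

We remove the two derivatives of $f$ using the phases outside $S$. Split the complement of $S$ into sets $S_1,S_2$ of size at least $n/5$. For $\nu\in\{1,2\}$, let $G=\sum_{j\in S_\nu}c_jc_j^T$, $G_\epsilon=G+\epsilon I$ and $K_\nu=G_\epsilon^{-1}G$. For smooth $g(y)$ we have $K_\nu\nabla g=\sum_{j\in S_\nu}G_\epsilon^{-1}c_j\,\partial_{\phi_j}g$. Integrating by parts in the phases of $S_\nu$, with all else fixed, gives $\mathrm E[K_\nu\nabla g]=\mathrm E[g\,\xi_\nu]$, where
$$\xi_\nu=-\sum_{j\in S_\nu}\partial_{\phi_j}(G_\epsilon^{-1}c_j)=G_\epsilon^{-1}\sum_{j\in S_\nu}(b_j-\ell_jb_j-\kappa_jc_j),$$
with $\ell_j=c_j^TG_\epsilon^{-1}c_j$ and $\kappa_j=b_j^TG_\epsilon^{-1}c_j$.

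Here $0\le\ell_j\le1$ and $\sum\ell_j\le2m$. Also $\kappa_j^2\le\|G^{-1}\|\|b_j\|^2$, so $\sum\kappa_j^2\le2m\|G\|\|G^{-1}\|$. The matrices with columns $b_j$ and $c_j$ both have norm $\|G\|^{1/2}$. Hence
$$\|\xi_\nu\|\le\|G^{-1}\|\Big(\Big\|\sum_{j\in S_\nu}b_j\Big\|+2\sqrt{2m}\,\|G\|\|G^{-1}\|^{1/2}\Big).$$
Since $2m\le|S_\nu|/2$ and $|S_\nu|\ge100$, Lemma 1 bounds the sixth moments of $\|G\|/n$ and $n\|G^{-1}\|$ by a constant. Thus $\mathrm E\|\xi_\nu\|^2\le Cm/n$. The law of $\xi_\nu$ is invariant under unitary maps of $\mathbb C^m$, so $\mathrm E\xi_\nu\xi_\nu^T\preceq(C/n)I$.

Integrating by parts twice gives $\mathrm E\operatorname{Tr}(HK_1\nabla^2fK_2)=\mathrm E[f\,\xi_1^TH\xi_2]$. The three factors $\xi_1,H,\xi_2$ are independent, so $\mathrm E(\xi_1^TH\xi_2)^2\le Cn^{-2}\,\mathrm E\|H\|_{\rm HS}^2$. As $\epsilon\to0$, $K_\nu\to I$ boundedly. Cauchy–Schwarz and (5) now prove the claim for such $h$.

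For general $h$, choose $S$ uniformly at random. Then $h=(n/|S|)\,\mathrm E_S[h\odot\mathbf 1_S]$ and $\mathrm E_S(\sum_{j\in S}h_j)^2\le\|h\|^2+(\sum_jh_j)^2$, which gives the claim. ∎

The matrix $G$ is ill-conditioned when $2m$ is close to the number of phases, so a different argument is needed near the threshold. From here through Section VII-C, rescale so that $x_{\min}=1$, and put $\tau=\min\{0.01,\,x_{\max}-1\}$.

The next two lemmas concern the following Bayesian model. Fix a partition with $k\le c_0n$. Let $F$ be either empty or one of its intervals, with $|F|\le c_0n$; the phases on $F$ will be treated as known. Let $\mu$ be the law of $u=x\odot w$ with the following independent ingredients:

- The level $\theta_l$ of $x$ on $I_l$ is uniform on $[1,1+\tau/\sqrt{n_l}]$.
- For $j\in F$, $w_j=1$. For $j\notin F$, $w_j$ is uniform on $\mathbb T$.

There are $N=n-|F|$ random phases and $D=N+k$ real unknowns. Let $m$ be the largest integer with $2m\le D$ if $F=\emptyset$, and the largest with $2m<D$ otherwise.

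Let $A$ be Gaussian and $y=Au+\sigma z$, with $z\sim\mathcal{CN}(0,I_m)$. Write $\varphi$ for the density of $\sigma z$, and $p(y)=\int\varphi(y-Av)\,\mu(dv)$. Let $u'$ be drawn from the posterior $\varphi(y-Av)\mu(dv)/p(y)$, conditionally independently of $u$.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, if $c_0$ is small enough, then for all sufficiently small $\sigma>0$ and every measurable set $\mathcal B$,*
$$\mathrm P\big((u,u')\in\mathcal B\big)\le0.01+C_0^n\,(\mu\otimes\mu)(\mathcal B).$$

*Proof.* A small $c_0$ forces $n$ to be large. Below, $o(1)$ is a quantity that tends to zero with $c_0$, for all sufficiently small $\sigma$.

*Step 1: a lower bound on $p(y)$.* Let $\mathcal E=\{t\in\mathbb C^m:t^*(AA^*)^{-1}t\le1.03m\}$. At $t=Au$ the quadratic form equals $\|u\|^2\le1.0201n$ times a $\mathrm{Beta}(m,n-m)$ variable. By Chebyshev's inequality, $\mathrm P(y\notin\mathcal E)=o(1)$. Since $\mathrm E\det(AA^*)=n!/(n-m)!$,
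$$\mathrm E\operatorname{vol}(\mathcal E)=\binom nm(1.03\pi m)^m\le V:=2^n(1.03\pi m)^m .$$
Therefore $\mathrm P(y\in\mathcal E,\ p(y)<1/(nV))\le1/n$, and the event $\mathcal G=\{p(y)\ge1/(nV)\}$ has probability $1-o(1)$.

For fixed $u$ and $v$, we have $\mathrm E_{A,z}\,\varphi(y-Av)=(\pi(\|u-v\|^2+2\sigma^2))^{-m}$. Put $\rho=\|u-v\|\sqrt{2/D}$ and $\sigma'=2\sigma/\sqrt D$. Since $m\le D/2$,
$$\mathrm P\big((u,u')\in\mathcal B,\ \mathcal G\big)\le n\,2^n\,1.03^m\iint_{\mathcal B}\max\{\rho,\sigma'\}^{-2m}\,d\mu\,d\mu. \tag{6}$$

*Step 2: the prior mass of nearby pairs.* If $v$ has levels $\theta_l'$ and phases $w_j'$, then
$$\|u-v\|^2\ge\sum_ln_l(\theta_l-\theta_l')^2+\sum_j|w_j-w_j'|^2 .$$
Under $\mu\otimes\mu$ we have $\mathrm Ee^{-\lambda n_l(\theta_l-\theta_l')^2}\le\sqrt{\pi/\lambda}/\tau$. For $j\notin F$, Laplace's method gives $\mathrm Ee^{-\lambda|w_j-w_j'|^2}\sim(4\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. So this expectation is at most $(1.03/(4\pi\lambda))^{1/2}$ for $\lambda\ge\eta^{-2}$, where $\eta\in(0,1)$ is absolute.

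Chernoff's bound with $\lambda=t^{-2}$ gives, for $t\le\eta$,
$$(\mu\otimes\mu)(\rho\le t)\le Kt^D,\qquad K=e^{D/2}\Big(\frac{1.03}{4\pi}\Big)^{N/2}\Big(\frac{\sqrt\pi}{\tau}\Big)^k .$$
Because $1.03\sqrt{e/\pi}<0.96$, for small $c_0$ we have
$$2^n\,1.03^mK\le2^{|F|}\Big(1.03\sqrt{e/\pi}\Big)^{N}\Big(\frac{\sqrt{1.03\pi e}}{\tau}\Big)^k\le0.97^n. \tag{7}$$
Integration by parts gives, for $0<t_0<t_1\le\eta$,
$$\iint_{\rho\le t_1}\max\{\rho,t_0\}^{-2m}\,d\mu\,d\mu\le K\Big(1+D\int_{t_0}^{t_1}t^{D-2m-1}dt\Big). \tag{8}$$
If $2m<D$, the right side is at most $K(1+D)$. Then (6)–(8) show that $\mathrm P(\rho(u,u')\le\eta)=o(1)$.

*Step 3: the case $2m=D$.* Now $F=\emptyset$, and the integral in (8) is $\log(t_1/t_0)$. We show that most scales can be excluded.

The matrix $\tilde A=A\operatorname{diag}(w)$ is Gaussian. Restrict it to the real space $\mathcal L+\mathrm i\mathbb R^n$, which has dimension $D$, and use the basis formed by the $\mathbf 1_{I_l}$ and $\mathrm i$ times the coordinate vectors. The determinant $P$ of this map is a homogeneous polynomial of degree $D$, with integer coefficients, in the real and imaginary parts of $\tilde A$.

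This polynomial is nonzero. Indeed, let $f_1,\dots,f_{n-k}$ be a basis of $\mathcal L^\perp$, and note that $n-k=2(n-m)$. Choose a matrix whose kernel is the complex span of the vectors $f_{2j-1}+\mathrm if_{2j}$. Every nonzero kernel vector has a nonzero real part in $\mathcal L^\perp$, so it lies outside $\mathcal L+\mathrm i\mathbb R^n$.

Projecting on a Hermite polynomial of top degree gives $\mathrm EP^2\ge2^{-D}$. By Lemmas 1 and 2, with probability $1-o(1)$, both $\|\tilde A\|\le n$ and $|P|\ge2^{-D/2}n^{-2D}$. In the chosen basis the map then has norm at most $n^2$, so its least singular value is at least $n^{-5D}$. In particular,
$$\|\tilde Ah\|\ge\gamma\|h\|\quad\text{for all }h\in\mathcal L+\mathrm i\mathbb R^n,\qquad\gamma=e^{-n^2}.$$

Let $d=u'-u$ and $\psi_j=\arg(w_j'\bar w_j)$. Then
$$\bar w\odot d=\big(x'-x+\mathrm i\,x'\odot\sin\psi\big)+x'\odot(\cos\psi-1).$$
The first term lies in $\mathcal L+\mathrm i\mathbb R^n$, and the second has norm at most $\|d\|^2$. So $\|Ad\|\ge\gamma\|d\|/2$ whenever $\|d\|\le\gamma/(4n)$.

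Both $y-Au$ and $y-Au'$ have the law of $\sigma z$, so $\|Ad\|\le2n\sigma$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, either $\rho\le\sigma'e^{n^3}$ or $\rho\ge e^{-n^3}$. Apply (8) with $(t_0,t_1)=(\sigma',\sigma'e^{n^3})$ and with $(t_0,t_1)=(e^{-n^3},\eta)$. Each bound is at most $K(1+Dn^3)$, so (6) and (7) again give $\mathrm P(\rho(u,u')\le\eta)=o(1)$.

*Step 4.* On $\mathcal B\cap\{\rho>\eta\}$, the right side of (6) is at most $n2^n1.03^m\eta^{-2m}(\mu\otimes\mu)(\mathcal B)$. This proves the lemma. ∎

Lemma 5 loses a factor $C_0^n$, so it does not directly control any single level. The next lemma uses a unitary rotation of two columns of $A$ to transfer uncertainty from one phase to one level.

**Lemma 6.** *In the model above, suppose that either $F=I_l$, or $F=\emptyset$ and $n_l=1$. Then every estimator based on $(A,Au)$ satisfies $n_l\,\mathrm E(\hat\theta_l-\theta_l)^2\ge c$.*

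*Proof.* Take $\sigma>0$ small, and let $\psi_j$ denote the phase difference of two fields at pixel $j$. Put $\eta_1=(200C_0)^{-20}$. Consider the event that at least $n/20$ pixels outside $I_l$ have $|\sin\psi_j|\le\eta_1$. Its $\mu\otimes\mu$ measure is at most $2^n\eta_1^{n/20}$, so by Lemma 5 it has probability at most $0.02$ for the pair $(u,u')$. At least $n/2$ pixels lie outside $I_l$. Averaging over them, we find one pixel $j\notin I_l$ with
$$\mathrm P(|\sin\psi_j|\le\eta_1)\le1/8. \tag{9}$$

Every $v$ in the support of $\mu$ has a constant value $v_*$ on $I_l$. Write $v^0=(v_j,\sqrt{n_l}\,v_*)\in\mathbb C^2$, and let $v^1$ be the coordinates outside $I_l\cup\{j\}$. Then
$$Av=A_0v^0+A_1v^1,\qquad A_0=\Big[a_j,\ n_l^{-1/2}\textstyle\sum_{i\in I_l}a_i\Big],$$
where $A_0$ is an $m\times2$ Gaussian matrix independent of $A_1$. All vectors $v^0$ lie within distance $2$ of a fixed point $o$, which is $(0,\sqrt{n_l})$ if $F=I_l$ and $0$ otherwise. Define
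$$\Lambda(v^1,\zeta)=\varphi\big(A_1(u^1-v^1)+\sigma z-A_0\zeta\big),$$
so that $\varphi(y-Av)=\Lambda(v^1,v^0-u^0)$. For $\epsilon>0$, let
$$\mathcal B=\{|\sin\psi_j|>\eta_1,\ \sqrt{n_l}\,|\theta_l-\theta_l'|\le\epsilon\},$$
$$Y=\int\mathbf 1_{\mathcal B}(u,v)\,\Lambda(v^1,v^0-u^0)\,\mu(dv),\qquad Z=\iint_{\|\zeta\|\le4}\Lambda(v^1,\zeta)\,d\zeta\,\mu(dv).$$
Then $Y\le p(y)$ and $\mathrm P((u,u')\in\mathcal B)=\mathrm E[Y/p(y)]$. We compare both $p(y)$ and $Y$ with $Z$.

First, the substitution $\zeta\mapsto\zeta+u^0$ gives
$$Z\le\iint_{\|\zeta-o\|\le6}\varphi(y-A_1v^1-A_0\zeta)\,d\zeta\,\mu(dv)=\omega\,q(y).$$
Here $\omega$ is the volume of a ball of radius $6$ in $\mathbb C^2$, and $q$ is a probability density that depends only on $A$. Given $A$, the vector $y$ has density $p$. Hence, for every $\lambda>0$,
$$\mathrm P(p(y)<\lambda Z)\le\lambda\omega. \tag{10}$$

Second, let $U$ be a Haar unitary $2\times2$ matrix. Replacing $A_0$ by $A_0U$ changes neither the law of $A_0$ nor the value of $Z$. So, with $v\sim\mu$ independent of everything else,
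$$\mathrm E[Y/Z]=\mathrm E\big[\mathbf 1_{\mathcal B}(u,v)\,\Lambda(v^1,U(v^0-u^0))/Z\big].$$
Condition on all the independent variables except $U,w_j,w_j',\theta_l,\theta_l'$. This fixes $Z$ and the function $\Lambda(v^1,\cdot)$. The vector $U(v^0-u^0)$ has a uniform direction and squared length
$$S=x_j^2+x_j'^2-2x_jx_j'\cos\psi_j+n_l|v_*-u_*|^2\le16.$$

On $\mathcal B$ we have $S\ge\sin^2\psi_j>\eta_1^2$. Given the two levels, the law of $S$ restricted to $|\sin\psi_j|>\eta_1$ has density at most $1/(2\pi\eta_1)$. The condition on the levels has probability at most $2\epsilon/\tau$. A ball in $\mathbb C^2$ of squared radius $S$ has volume $\pi^2S^2/2$. Therefore the law of $U(v^0-u^0)$ restricted to $\mathcal B$ has Lebesgue density at most $\epsilon/(\tau\eta_1^3)$. Integrating $\Lambda$ against this bound, and then averaging over $v^1$, gives
$$\mathrm E[Y/Z]\le\epsilon/(\tau\eta_1^3). \tag{11}$$

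By (10) and (11), $\mathrm P((u,u')\in\mathcal B)\le\lambda\omega+\epsilon/(\lambda\tau\eta_1^3)$. This equals $1/4$ for $\lambda=1/(8\omega)$ and $\epsilon=\tau\eta_1^3/(64\omega)$. Together with (9), it shows that $\sqrt{n_l}|\theta_l-\theta_l'|>\epsilon$ with probability at least $5/8$.

The Bayes error for $\theta_l$ is $\frac12\mathrm E(\theta_l-\theta_l')^2$, so it is at least $\epsilon^2/(4n_l)$ for all small $\sigma$. Letting $\sigma\to0$ gives the same bound for bounded continuous estimators based on $(A,Au)$. These are dense in $L^2$, so it holds for all estimators. ∎

### B. Proof of Theorem 1

(a) Suppose that $v=u+d$ is another solution, and let $S$ be the support of $d$. Then $|S|>m$, and $d$ lies in a space of real dimension $2(|S|-m)$. The vector $x'=|v|$ lies in one of finitely many spaces of dimension $k$.

Fix $(d,x')$. For $j\in S$, the entry $u_j$ lies on the circles $|t|=x_j$ and $|t+d_j|=x_j'$. Their centers differ, so there are at most two possibilities. For $j\notin S$, it lies on one circle. The semialgebraic set of triples $(u,d,x')$ therefore has dimension at most
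$$\max_S\big[2(|S|-m)+k+(n-|S|)\big]\le2n-2m+k<n.$$
Its projection on the torus $\{u:|u|=x\}$ has measure zero.

(b) Fix a partition into $k$ intervals. Let $\Phi(\theta,\phi)=A(x\odot w)$, where $\theta$ is the vector of levels.

The real rank of $\partial_\phi\Phi$ equals the complex rank of the $2m\times n$ matrix with columns $(w_ja_j,\bar w_j\bar a_j)$. Put $n_0=\min\{n,2m\}$. Take the first $n_0$ columns, the top $m$ rows, and $n_0-m$ bottom rows on which the columns $m+1,\dots,n_0$ are independent. Laplace expansion writes this minor as a combination of distinct characters of $\mathbb T^n$, with at least one nonzero coefficient. So the generic rank of $\partial_\phi\Phi$ is $n_0$.

Suppose that $\theta$ is almost everywhere a function of $\Phi$. Work on an open set where both $\partial_\phi\Phi$ and the full derivative of $\Phi$ have their generic ranks. By the constant rank theorem, Fubini's theorem and continuity, $\theta$ is constant on the local fibers of $\Phi$. Every kernel vector of the derivative then has zero $\theta$ component, so the derivative has rank $k+n_0$. This is at most $2m$, which forces $n+k\le2m$. ∎

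### C. Proof of Theorem 2

The case $2m>n+k$ follows from Theorem 1(a), using only $n$ rows if $m>n$. Assume from now on that $2m\le n+k$, so that $m\le n$.

*Lower bounds for $m\ge n/20$.* In this range it suffices to prove a bound $ck/n$.

For (a), take a partition with $k-1$ intervals of length one, and $F=\emptyset$. Apply Lemma 6 to each of these intervals. The lemma allows at least $m$ measurements, so $R_m(\mathcal Q_k)\ge c(k-1)/n$.

For (b), give the levels the prior of Lemma 6. To bound the error for $\theta_l$, reveal the phases on $I_l$ and absorb them into the columns of $A$. This gives the model with $F=I_l$, and $2m<n+k-n_1\le D$. Lemma 6 applies for every $l$, and summing gives $R_m(\mathcal Q_{\mathcal P})\ge ck/n$.

*Lower bounds for $m\le n/20$.* Fix any partition. Give the levels of $s=x^2$ independent densities $\frac2\tau\sin^2(\pi(t-1)/\tau)$ on $[1,1+\tau]$, and let $\varrho$ be their joint density. Each has Fisher information $4\pi^2/\tau^2$.

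By density in $L^2$, it suffices to consider smooth estimators $\hat s$ of compact support. For $g,h\in\mathcal L$, the integral of $\partial_h\big(\varrho(s)\,\mathrm E_s\langle g,\hat s-s\rangle\big)$ over the levels vanishes. Expanding this derivative, and applying Lemma 4 and Cauchy–Schwarz, gives
$$\langle g,h\rangle^2\le\mathrm E\langle g,\hat s-s\rangle^2\cdot h^TMh .$$
In the orthonormal basis $\mathbf 1_{I_l}/\sqrt{n_l}$, the matrix $M$ is the sum of $M_0=C\operatorname{diag}(m^2/n^2+1/n_l)$ and a positive semidefinite matrix of rank one. Taking $h=M^{-1}g$ and summing over the basis gives $\mathrm E\|\hat s-s\|^2\ge\operatorname{Tr}M^{-1}$.

The matrix $M_0^{-1}-M^{-1}$ has rank one and lies between $0$ and $M_0^{-1}$, so its trace is at most $\|M_0^{-1}\|$. Also, $\|\hat x^2-x^2\|\le2x_{\max}\|\hat x-x\|$ once $\hat x$ is clipped to $[1,x_{\max}]^n$. Hence
$$R_m(\mathcal Q_{\mathcal P})\ge\frac cn\sum_{l\ge2}\min\Big\{n_l,\frac{n^2}{m^2}\Big\}.$$
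Nearly equal intervals give (a). For (b), the $l$th term is at least $n_l/n_1$ times the first, and $n_1\le n/2$. So the omitted first term is at most the sum of the others.

*Upper bounds.* Define $t_j=(|a_j^*y|^2-\|y\|^2)/m^2$, and condition on $u$. Put $\tilde u=u/\|u\|$ and $g_0=A\tilde u$. The matrix $A(I-\tilde u\tilde u^*)$ is independent of $g_0$. So we may write
$$A^*y/\|y\|=g+\lambda\tilde u,\qquad\lambda=\|g_0\|-\tilde u^*g,$$
with $g\sim\mathcal{CN}(0,I_n)$ independent of $g_0$. It follows that $t=\kappa s+(n/m)\nu$, where
$$\kappa=\frac{\|g_0\|^2|\lambda|^2}{m^2},\qquad\nu_j=\frac{\|u\|^2\|g_0\|^2}{nm}\Big(|g_j|^2-1+\frac{2\operatorname{Re}(\lambda u_j\bar g_j)}{\|u\|}\Big).$$

Both $\|g_0\|^2/m$ and $|\lambda|^2/m$ equal $1+O(m^{-1/2})$ in every $L^p$ with $p<\infty$. By Hölder's inequality, $\mathrm E(\kappa-1)^2\le C/m$, and $\mathrm E(\sum_{j\in I}\nu_j)^2\le C|I|$ for every interval $I$.

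For (b), average $t$ over $I_l$, clip to $[1,x_{\max}^2]$, and take the square root. The mean squared error of this level is at most $C\min\{1,\ 1/m+n^2/(m^2n_l)\}$. Since $mn_l\le n^2$, the term $1/m$ can be dropped, which gives (b).

For (a), Bernstein's inequality and a union bound over intervals show that
$$W=\max_I\frac{|\sum_{j\in I}\nu_j|}{\sqrt{|I|\log n}+\log n}$$
satisfies $\mathrm EW^2\le C$. Let $\hat s$ be a point of $\{x'^2:x'\in\mathcal Q_k\}$ nearest to $t$, and put $\Delta=\hat s-s$. The vector $\Delta$ has bounded entries and at most $2k$ pieces. Therefore
$$\|\Delta\|^2\le2\langle t-s,\Delta\rangle\le2|\kappa-1|\,\|s\|\,\|\Delta\|+\frac{CnW}{m}\Big(\sqrt{k\log n}\,\|\Delta\|+k\log n\Big).$$
This gives $\mathrm E\|\Delta\|^2\le Cn^2k\log n/m^2$. Take $\hat x=\sqrt{\hat s}$. The bound by a constant is trivial. ∎

### D. Proof of Theorem 3

Apply Lemma 1 to the real and imaginary parts of $A$, with $t=\sqrt{2n}$. Since $n<2m$, we get $\|A\|\le7\sqrt m$ with probability at least $1-2e^{-n}$. Put $\Delta=\sqrt{n\delta}+\sigma_z$ and $\hat u=\hat x\odot\hat w$. On this event, comparison in (3) with the nearest codeword and the true phases gives $\|A(\hat u-u)\|\le7\sqrt m\,\Delta$.

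Define $T$ by $T^{2m-n}=600^{2m}2^{nr}$. For $x'\in\mathcal C$ and $\rho=2^jT\Delta$ with $j\ge0$, let
$$\mathcal S_{x',\rho}=\{d=x'\odot w'-u:\ w'\in\mathbb T^n,\ \rho\le\|d\|\le2\rho\}.$$
This set has diameter at most $4\rho$, and a shortest arc is at most $\pi/2$ times its chord. In arc-length coordinates centered at one of its points, the set therefore lies in a $1$-Lipschitz image of a ball of radius $2\pi\rho$ in $\mathbb R^n$. So it contains a $\Delta$-net of size at most $(1+4\pi\rho/\Delta)^n\le(14\rho/\Delta)^n$.

If $\|\hat u-u\|\ge T\Delta$, then some point $d$ of one of these nets has $\|Ad\|\le14\sqrt m\,\Delta$. For fixed $d$, the ratio $\|Ad\|^2/\|d\|^2$ has a Gamma law with shape $m$, so it is below $t$ with probability at most $(et/m)^m$. The event in question thus has probability at most $(24\Delta/\rho)^{2m}$. A union bound gives at most
$$2^{nr}\,336^{2m}\sum_{j\ge0}(2^jT)^{-(2m-n)}\le2\,(0.56)^{2m}\le2e^{-m}.$$
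Outside these events, $\|\hat x-x\|\le\|\hat u-u\|<T\Delta$, which gives the stated bound. ∎

### E. Proof of Theorem 4

Write a feasible point as $w\odot(x+h)$, with $h$ in the kernel of the Gaussian matrix $\tilde A=A\operatorname{diag}(w)$. The function $f$ is convex and nondecreasing in each coordinate, so $f(|x+h|)\ge f(x+\operatorname{Re}h)$. A point that is at least as good as $u$ therefore has $\operatorname{Re}h$ in the cone
$$\mathcal D=\{d:\langle p,d\rangle\le0\text{ for all }p\in\partial f(x)\}.$$

Since $2m\ge n$, the kernel almost surely contains no nonzero purely imaginary vector. Thus $h\mapsto\operatorname{Re}h$ is injective on it, and its image has dimension $2(n-m)$. The law of the image is invariant under real orthogonal maps, so it is a uniformly random subspace. By Lemma 3 with $\eta=4e^{-n^{1/3}}$, it suffices to prove
$$\mathrm E\operatorname{dist}^2(g,\mathcal D^\circ)\le n/2+Cn^{2/3}k^{1/3}. \tag{12}$$

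Let $\beta=1/\sqrt{2\pi}$, the mean of the positive part of a standard normal variable. We choose a point $p\in\beta\,\partial f(x)\subset\mathcal D^\circ$ block by block. On a block of length $b$, it may be any nonnegative vector with sum $\beta b$ that is supported where $x$ is largest.

At most $k$ blocks contain a jump. On each of them, put all the mass on one maximizing coordinate. The expected squared distance to $g$ is $b+\beta^2b^2\le CB^2$.

On any other block, let $g_+$ and $g_-$ be the positive and negative parts of $g$. Let $N_+$ be the number of positive entries, and put $T=\sum_j(g_+)_j-\beta b$.

- If $T\ge0$, rescale $g_+$ to have sum $\beta b$. Then $\|p-g_+\|^2\le T^2\|g_+\|^2/(\beta b)^2$.
- If $T<0$ and $N_+\ge1$, add $|T|/N_+$ to each positive entry of $g_+$. Then $\|p-g_+\|^2=T^2/N_+$.
- If $N_+=0$, which has probability $2^{-b}$, take $p=\beta\mathbf 1$.

In the first two cases $\|g-p\|^2=\|g_-\|^2+\|p-g_+\|^2$. We have $\mathrm ET^4\le Cb^2$, $\mathrm E\|g_+\|^4\le Cb^2$ and $\mathrm E[N_+^{-2};N_+\ge1]\le Cb^{-2}$. By Cauchy–Schwarz, the block contributes at most $b/2+C$ in expectation. The total is at most $n/2+Cn/B+CkB^2$, which proves (12). ∎

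## VIII. Conclusions

Speckle that affects only the phase can be removed exactly when $2m>n+k$. When this fails, even by one measurement, it costs as much as Gaussian speckle, up to a logarithmic factor. Random phases alone are therefore enough to produce the rate $nk/m^2$.

Several points remain open. When the jump locations are unknown, the bounds in Theorem 2(a) differ by a factor $\log n$. For Fourier apertures we have located the threshold but not the size of the error below it. The lower bounds use signals of low contrast, and we do not know whether every signal shows the same jump. Finally, we have no efficient algorithm for $n/2<m<3n/4$.

## References

[1] W. Zhou, S. Jalali, and A. Maleki. Compressed sensing in the presence of speckle noise. *IEEE Trans. Inform. Theory*, 68(10):6964–6980, 2022.

[2] J. W. Goodman. *Speckle Phenomena in Optics*. Roberts & Company, 2007.

[3] X. Chen, Z. Hou, C. A. Metzler, A. Maleki, and S. Jalali. Bagged deep image prior for recovering images in the presence of speckle noise. arXiv:2402.15635, 2024.

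[4] X. Chen, S. Jana, C. A. Metzler, A. Maleki, and S. Jalali. Multilook coherent imaging: Theoretical guarantees and algorithms. arXiv:2505.23594, 2025.

[5] H. Xing, S. Jana, and A. Maleki. Minimax analysis of estimation problems in coherent imaging. arXiv:2508.18503, 2025.

[6] J. Chen, H. Yang, S. Liu, S. Jalali, and A. Maleki. Minimax optimal coherent imaging via preconditioned gradient descent. arXiv:2612.14341, 2026.

[7] D. C. Munson and J. L. C. Sanz. Image reconstruction from frequency-offset Fourier data. *Proc. IEEE*, 72(6), 1984.

[8] S. Samadi, M. Çetin, and M. A. Masnadi-Shirazi. Sparse representation-based synthetic aperture radar imaging. *IET Radar, Sonar & Navigation*, 5(2), 2011.

[9] Y. Wu and S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory*, 56(8), 2010.

[10] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler. Lossless analog compression. *IEEE Trans. Inform. Theory*, 65(11), 2019.

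[11] S. Jalali and A. Maleki. From compression to compressed sensing. *Appl. Comput. Harmon. Anal.*, 40(2):352–385, 2016.

[12] R. Dudeja, J. Ma, and A. Maleki. Information theoretic limits for phase retrieval with subsampled Haar sensing matrices. arXiv:1910.11849, 2019.

[13] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová. Phase retrieval in high dimensions: Statistical and computational phase transitions. arXiv:2006.05228, 2020.

[14] T. Goldstein and C. Studer. PhaseMax: Convex phase retrieval via basis pursuit. *IEEE Trans. Inform. Theory*, 64(4), 2018.

[15] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 65(4), 2019.

[16] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. IEEE FOCS*, 2008.

[17] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. *Bernoulli*, 7(6), 2001.

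[18] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[19] N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

[20] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[21] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.
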